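\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}

\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\M{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Critical proximal parameters for Newton steps\\ in inexact progressive hedging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Inexact Progressive Hedging Algorithm of Buscaglia, Lotito and Parente solves its subproblems by a fixed-point iteration, which converges when the proximal parameter $r$ exceeds the Lipschitz modulus $\mu$, or by a semismooth Newton method. In dimension at least three, we find the critical value of $r$ above which the full-step Newton method converges for every closed convex constraint set and every starting point. For affine monotone mappings we compute it for each matrix. It lies between $\mu$ and $\sqrt2\,\mu$, and below it the method cycles on a polytope with at most four vertices. For the class of continuously differentiable monotone mappings it equals $2.162\ldots\mu$. In the affine case we also treat backtracking on the residual norm, with a sufficient decrease constant of at most $1/3$. A smaller positive critical value then separates uniform linear convergence from arbitrarily slow progress on polytopes.
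\end{abstract}

\section{Introduction}

Stochastic variational inequalities (SVI), in the multistage form of \cite{RW}, describe optimization and equilibrium problems in which decisions alternate with observations. The \textit{progressive hedging algorithm} of \cite{RS} reduces a monotone SVI to a sequence of deterministic subproblems, one for each scenario, regularized with a parameter $r>0$. Buscaglia, Lotito and Parente \cite{BLP} used the framework of \cite{SS} to obtain an \textit{inexact} version (IPHA), which converges for every $r$ as long as the approximate solutions pass a relative error test. Other outer schemes and tests have followed \cite{CHZ,ZYS,BLP2}.

The inner solver may still restrict the choice of $r$. Each subproblem can be written as
\begin{equation}\label{intro}
z=P_C\big(q-r^{-1}F(z)\big),
\end{equation}
where $P_C$ is the projection onto a closed convex set $C\subset\R^n$ and $F$ is monotone with Lipschitz modulus $\mu$. Two solvers are proposed in \cite[Section 4]{BLP}. The \textit{fixed-point algorithm} (FPA) iterates the right-hand side of \eqref{intro} and converges when $r>\mu$. The \textit{semismooth Newton method} (SNM) \cite{QS,FP} is recommended because it converges fast locally and needs no such bound. However, the experiments in \cite{BLP} report instability of the SNM for small $r$. This raises the question of how far the condition $r>\mu$ can be relaxed by passing from the FPA to the SNM.

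The closest result we know is due to Armijo, Bello-Cruz and Haeser \cite[Theorems 3.2 and 3.3]{ABH}. In our notation, let $C$ be a cone and $F(z)=Mz$ with $M$ invertible. They prove that full Newton steps converge globally if $r>2\|M\|$, or if $r>\|M\|$ and $M$ is symmetric positive definite. For absolute value equations, global convergence holds when the matrix multiplying the absolute value has norm less than $1/3$ \cite{GBRS,BFP}. On the negative side, cycles are known for particular problems on the orthant \cite{BG,GBRS,ABH0}, and a line search variant can need as many iterations as there are variables \cite{DFG}. These sufficient conditions and examples do not locate the value of $r$ at which the behavior changes.

Our purpose is to find this value, for $n\ge3$ and in the worst case over $C$, $q$ and the starting point. For a monotone matrix $M\neq0$ and full steps, it is the point at which
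\[
r^2I+\tfrac r2(M+M^\top)-2M^\top M
\]
becomes positive definite. This point is at least $\|M\|$ for \textit{every} such matrix, and it equals $\sqrt2\|M\|$ in the skew-symmetric case. Thus full Newton steps never enlarge the range of $r$ guaranteed by the FPA, and they can reduce it. For the class of continuously differentiable monotone mappings, the critical value rises to $2.162\ldots\mu$. In the affine case, we also find the critical value for backtracking on the residual norm, and we show that rescaling \eqref{intro} does not remove the restriction. Finally, we show that a Newton cycle can block the IPHA. For every $r<\mu$, this happens in an instance of the energy game of \cite{BLP}.

Our examples are built by choosing the iterates first and interpolating the data afterwards, as in \cite{Mas,THG}. Cycles on roots of unity were used in this way in \cite{GTD}. The additional tool here is a polytope that prescribes, up to an arbitrarily small error, both the values and the Jacobians of a projection at finitely many points.

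\section{Preliminaries}

Let $\Xi$ be a finite set of scenarios with positive probabilities, and let $\mathcal L_n$ be the space of functions $x:\Xi\to\R^n$ with the inner product $\mathbb E\langle x(\xi),w(\xi)\rangle$. Denote by $\N$ the subspace of nonanticipative functions and by $\M$ its orthogonal complement. In a one-stage problem, $\N$ consists of the constant functions. Given nonempty closed convex sets $C(\xi)$ and continuous monotone mappings $F(\cdot,\xi)$, the SVI in extensive form asks for $x\in\N$ and $w\in\M$ with
\[
-F(x(\xi),\xi)-w(\xi)\in N_{C(\xi)}(x(\xi)),\qquad \xi\in\Xi .
\]
On $\R^n$ we use the Euclidean norm and the induced matrix norm. A matrix $M$ is \textit{monotone} if $\langle y,My\rangle\ge0$ for all $y$.

Before it can update its iterates $(x_k,w_k)\in\N\times\M$, the IPHA needs $\hat x,\hat w\in\mathcal L_n$ such that
\begin{gather}
r\big(x_k(\xi)-\hat x(\xi)\big)-w_k(\xi)\in F(\hat w(\xi),\xi)+N_{C(\xi)}(\hat w(\xi)),\qquad \xi\in\Xi,\label{incl}\\
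\|\hat w-\hat x\|^2\le\sigma^2\big(\|\hat x-x_k\|^2+\|\hat w-x_k\|^2\big),\label{test}
\end{gather}
where $\sigma\in[0,1)$ is the tolerance. In \cite{BLP}, the last bracket is written as $\|x_k-P_\N\hat x+P_\M\hat w\|^2+\|x_k-P_\N\hat w+P_\M\hat x\|^2$. The two expressions agree because $x_k\in\N$ and $\N\perp\M$.

Fix $k$ and $\xi$, and put $C=C(\xi)$, $A=r^{-1}F(\cdot,\xi)$ and $q=x_k(\xi)-r^{-1}w_k(\xi)$. The exact subproblem is $G(z)=0$, where
\[
\Phi(z)=P_C(q-A(z)),\qquad G(z)=z-\Phi(z).
\]
If $F(z,\xi)=Mz+b$, we absorb $b$ into $q$, so that $A$ is the matrix $M/r$. Any point $z$ yields a pair satisfying \eqref{incl} through the forward-backward-forward step of \cite{Tseng},
\begin{equation}\label{pair}
\hat w(\xi)=\Phi(z),\qquad \hat x(\xi)=\Phi(z)+A(z)-A(\Phi(z)).
\end{equation}
No rule for this conversion is fixed in \cite{BLP}, and we adopt \eqref{pair}.

We shall use two elementary facts. First, $2P_C-I$ is nonexpansive. Hence every $V$ in the Clarke generalized Jacobian $\partial P_C(u)$ satisfies
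\begin{equation}\label{V}
\|2V-I\|\le1 .
\end{equation}
Second, let $\Pi$ be a \textit{plane}, that is, a two-dimensional subspace of $\R^n$. By a \textit{line projector} of $\Pi$ we mean a matrix $\tau\tau^\top$, where $\tau\in\Pi$ is a unit vector. Then
\begin{equation}\label{refl}
h,x\in\Pi,\ \ \|x\|=\|h\|\ \Longrightarrow\ (2V-I)h=x\ \text{ for some line projector $V$ of $\Pi$}.
\end{equation}
Indeed, take $\tau$ parallel to $h+x$, or orthogonal to $h$ if $x=-h$. In other words, the points $Vh$ fill the circle of $\Pi$ with diameter $[0,h]$.

\section{Critical parameters for the Newton method}

In this section $A$ is continuously differentiable and $I+A$ is strongly monotone. Then $G$ has a unique zero $z^*$, the solution of the variational inequality for $I+A-q$ on $C$.

\begin{algorithm}[H]
\caption{Semismooth Newton Method}\label{SNM}
\begin{enumerate}
\item \textit{Initialization:} Choose $z^0\in\R^n$ and set $j=0$. For backtracking, also choose $\beta\in(0,1)$ and $c\in(0,1/3]$.
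\item \textit{Direction:} If $G(z^j)=0$, stop. Otherwise, choose $V\in\partial P_C(q-A(z^j))$ and solve
\[
\big(I+VA'(z^j)\big)d^j=-G(z^j).
\]
\item \textit{Update:} For \textit{full steps}, let $t_j=1$. For \textit{backtracking}, let $t_j$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
\begin{equation}\label{arm}
\|G(z^j+td^j)\|\le(1-ct)\|G(z^j)\|.
\end{equation}
Set $z^{j+1}=z^j+t_jd^j$, increase $j$ and return to step 2.
\end{enumerate}
\end{algorithm}

The direction is well defined. If $d\ne0$ and $h=A'(z^j)d$, then by \eqref{V} the vector $d+Vh$ lies in the closed ball with diameter $[d,d+h]$. This ball does not contain the origin, because $\langle d,d+h\rangle>0$. Note also that the full step $z^+$ from $z$ is the unique solution of
\begin{equation}\label{full}
z^+=\Phi(z)+VA'(z)(z-z^+).
\end{equation}

We call distinct points $\zeta_0,\dots,\zeta_{m-1}$, with $m\ge2$, a \textit{stable cycle} if, for each $j$, the mapping $A$ is affine near $\zeta_j$, the projection $P_C$ is affine near $q-A(\zeta_j)$, and the full step sends a whole neighborhood of $\zeta_j$ to $\zeta_{j+1}$. Indices are taken modulo $m$. Such a cycle involves no choice of generalized Jacobian, is reached from an open set of starting points, and persists under small changes of $q$.

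All the lower bounds of this section come from the following construction. Its hypothesis places no condition on the matrices $V_j$ other than being line projectors.

\begin{proposition}\label{poly}
Let $n\ge3$ and let $\Pi\subset\R^n$ be a plane. For $j=0,\dots,m-1$, let $u_j,p_j\in\Pi$ and let $V_j$ be a line projector of $\Pi$. Suppose that there are numbers $f_j$ with
\begin{equation}\label{adm}
f_i>f_j+\langle u_j-p_j,\,p_i-p_j\rangle\qquad\text{for all } i\ne j .
\end{equation}
Then there is $\varepsilon>0$ and, for all large $T$, there are a vector $q_T$ and a polytope $C_T$ with at most $2m$ vertices such that
\[
P_{C_T}(q_T+u)=p_{j,T}+V_{j,T}(u-u_j)\qquad\text{for } u\in\R^n,\ \|u-u_j\|\le\varepsilon,
\]
where $p_{j,T}\to p_j$ and $V_{j,T}\to V_j$ as $T\to\infty$.
\end{proposition}

\begin{proof}
Take a unit vector $\nu\perp\Pi$. Write $V_j=\tau_j\tau_j^\top$ and $g_j=u_j-p_j$. For $T\ge1$, define
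\[
q_T=T\nu,\qquad o_j=p_j-\frac{f_j}{T}\nu,\qquad e_j=\tau_j-\frac{\langle g_j,\tau_j\rangle}{T}\nu,\qquad n_j=g_j+T\nu .
\]
Then $n_j\perp e_j$, and for $s\in\R$,
\[
\langle n_j,\,o_i+se_i-o_j\rangle=\langle g_j,p_i-p_j\rangle+f_j-f_i+s\langle g_j-g_i,\tau_i\rangle .
\]
The right-hand side does not depend on $T$. By \eqref{adm}, there are $\eta,\rho>0$ such that it is at most $-\rho$ whenever $i\ne j$ and $|s|\le\eta$. Let $C_T$ be the convex hull of the segments $S_j=\{o_j+se_j:|s|\le\eta\}$. Its diameter is bounded by some $\Delta$ independent of $T\ge1$. Set $\varepsilon=\frac12\min\{\eta,\rho/\Delta\}$, and take $T\ge\max_j|f_j|/\varepsilon$.

Let $\|u-u_j\|\le\varepsilon$. We have
\[
q_T+u=o_j+n_j+y,\qquad\text{where } y=u-u_j+\frac{f_j}{T}\nu \ \text{ and }\ \|y\|\le2\varepsilon .
\]
Let $V_{j,T}$ be the orthogonal projector onto $\R e_j$ and put $\bar p=o_j+V_{j,T}y$. Since $\|e_j\|\ge1$, the point $\bar p$ lies in $S_j$. The vector $\bar n=q_T+u-\bar p=n_j+(I-V_{j,T})y$ is orthogonal to $e_j$, so $\langle\bar n,x-\bar p\rangle=0$ for $x\in S_j$. For $x\in S_i$ with $i\ne j$,
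\[
\langle\bar n,x-\bar p\rangle=\langle\bar n,x-o_j\rangle\le-\rho+2\varepsilon\Delta\le0 .
\]
Hence $\bar p=P_{C_T}(q_T+u)$. This is the stated formula, with $p_{j,T}=o_j+T^{-1}f_jV_{j,T}\nu$. The limits follow from $o_j\to p_j$ and $e_j\to\tau_j$.
\end{proof}

Condition \eqref{adm} is the strict form of the usual convex interpolation inequalities (see \cite{THG}). It holds whenever the $u_j$ are distinct and
\begin{equation}\label{psi}
p_j=\nabla\psi(u_j),\quad\text{with $\psi:\Pi\to\R$ strictly convex and $\nabla\psi$ a contraction}.
\end{equation}
Indeed, the $p_j$ are then distinct. If $L<1$ is the Lipschitz modulus of $\nabla\psi$, the conjugate $\psi^*$ is strongly convex with modulus $1/L$, and $u_j\in\partial\psi^*(p_j)$. So we can take $f_j=\psi^*(p_j)-\frac12\|p_j\|^2$.

\begin{corollary}\label{cyc}
Let $n\ge3$, and let $A$ be affine near each of the distinct points $z_0,\dots,z_{m-1}$, with $m\ge2$. Suppose that $u_j=-A(z_j)$, $p_j$ and $V_j$ satisfy the hypotheses of Proposition \ref{poly}, and that
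\begin{equation}\label{ideal}
z_{j+1}=p_j+V_jA'(z_j)(z_j-z_{j+1})
\end{equation}
for all $j$ modulo $m$. Then, for $C=C_T$ and $q=q_T$ with $T$ large, the SNM has a stable cycle of length $m$.
\end{corollary}

\begin{proof}
Choose disjoint open balls $B_j$ centered at $z_j$, on which $A$ is affine and $\|A(z)+u_j\|<\varepsilon$. They do not depend on $T$. On $B_j$ we have $\Phi(z)=p_{j,T}+V_{j,T}A'(z_j)(z_j-z)$. By \eqref{full}, the full step from any point of $B_j$ is the solution $\zeta_{j+1}$ of
\[
\zeta_{j+1}=p_{j,T}+V_{j,T}A'(z_j)(z_j-\zeta_{j+1}).
\]
Since $I+V_jA'(z_j)$ is invertible, \eqref{ideal} gives $\zeta_{j+1}\to z_{j+1}$ as $T\to\infty$. Thus $\zeta_{j+1}\in B_{j+1}$ for large $T$.
\end{proof}

\subsection{Affine mappings}

Let $A$ be a matrix with $\langle y,(I+A)y\rangle>0$ for all $y\neq0$. Both versions of Algorithm \ref{SNM} are governed by the number
\[
\kappa=\kappa(A)=\max_{y\ne0}\frac{\|Ay\|^2}{\langle y,(I+A)y\rangle}.
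\]
Consider the norm $\|y\|_A=\|(2I+A)y\|$. Since $\|y\|_A^2=\|Ay\|^2+4\langle y,(I+A)y\rangle$, we have
\begin{equation}\label{omega}
\omega:=\max_{y\ne0}\frac{\|Ay\|}{\|y\|_A}=\sqrt{\frac{\kappa}{4+\kappa}}<1 .
\end{equation}
Let $D(y)$ be the closed ball with center $y+\frac12Ay$ and radius $\frac12\|Ay\|$. From \eqref{V} and the nonexpansiveness of $2P_C-I$, for all $y,z\in\R^n$ and every generalized Jacobian $V$ of $P_C$,
\begin{equation}\label{ball}
(I+VA)y\in D(y),\qquad G(z+y)-G(z)\in D(y).
\end{equation}
Moreover, \eqref{omega} gives
\begin{equation}\label{size}
\tfrac12(1-\omega)\|y\|_A\le\|a\|\le\tfrac12(1+\omega)\|y\|_A\qquad\text{for } a\in D(y).
\end{equation}

Part (a) of the next theorem is the argument behind the bound $1/3$ in \cite{GBRS,BFP}, applied to the matrix $A(2I+A)^{-1}$ with $2P_C-I$ in place of the absolute value. Part (b) shows that, over general constraint sets, it cannot be improved for any matrix.

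\begin{theorem}\label{thfull}
Consider Algorithm \ref{SNM} with full steps.
\begin{enumerate}
\item[(a)] If $\kappa<1/2$, then $2\omega/(1-\omega)<1$ and, for all $C$, $q$ and $z^0$,
\[
\|z^{j+1}-z^*\|_A\le\frac{2\omega}{1-\omega}\,\|z^j-z^*\|_A .
\]
\item[(b)] If $\kappa>1/2$ and $n\ge3$, there are a vector $q$ and a polytope $C$ with at most four vertices for which the method has a stable cycle of length two.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{omega}, $\omega$ increases with $\kappa$ and equals $1/3$ at $\kappa=1/2$.

(a) Let $e=z^j-z^*$ and $d=d^j$. By \eqref{ball}, $G(z^j)\in D(e)$ and $-G(z^j)\in D(d)$. So $0\in D(e)+D(d)$, which gives
\[
\|e+d\|_A\le\|Ae\|+\|Ad\|\le\omega\big(2\|e\|_A+\|e+d\|_A\big).
\]

(b) Choose $y$ attaining the maximum in \eqref{omega}, and put $h=Ay$ and $v=2y+h$. Then $\|h\|<\|v\|<3\|h\|$. Let $\Pi$ be a plane containing $y$ and $h$. By \eqref{refl}, it has a line projector $V$ with $(2V-I)h=-\|h\|v/\|v\|$. The vector $p=-y-2Vh$ satisfies
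\[
2p+h=-v-2(2V-I)h=\big(2\|h\|-\|v\|\big)\frac{v}{\|v\|}.
\]
Hence $\|2p+h\|<\|h\|$, that is, $\langle -h-p,p\rangle>0$. Take
\[
(z_0,u_0,p_0)=(y,-h,p),\qquad (z_1,u_1,p_1)=(-y,h,-p),\qquad V_0=V_1=V .
\]
The last inequality is \eqref{adm} with $f_0=f_1=0$, and the definition of $p$ is \eqref{ideal}. Corollary \ref{cyc} applies.
\end{proof}

Part (a) covers the two conditions from \cite{ABH} quoted in the introduction. Indeed, $\kappa\le\|A\|^2/(1-\|A\|)$ if $\|A\|<1$, and $\kappa=\|A\|^2/(1+\|A\|)$ if $A$ is symmetric positive semidefinite.

Backtracking excludes cycles. Nevertheless, it also has a critical value of $\kappa$, beyond which the number of iterations has no bound that is uniform in $C$ and $q$.

\begin{theorem}\label{thback}
Consider Algorithm \ref{SNM} with backtracking, where $\beta\in(0,1)$ and $c\in(0,1/3]$. Put $c^*=\frac12-\frac\kappa8$.
\begin{enumerate}
\item[(a)] If $\kappa<4(1-2c)$, that is, if $c<c^*$, then for all $C$, $q$ and $z^0$ the method is well defined and
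\[
\|G(z^{j+1})\|\le\Big(1-\frac{c\beta(c^*-c)}{18}\Big)\|G(z^j)\| .
\]
\item[(b)] Let $\kappa>4(1-2c)$ and $n\ge3$. For every $N\ge1$ and $\epsilon\in(0,1)$, there are a vector $q$, a polytope $C$ and a nonempty open set of starting points for which the first $N$ iterations are uniquely defined and
\[
\|G(z^N)\|>(1-\epsilon)\|G(z^0)\| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $d\ne0$, write $h=Ad$, $v=2d+h$ and $\Lambda=\langle d,d+h\rangle$. Then $\|h\|^2\le\kappa\Lambda$, $\|v\|^2=\|h\|^2+4\Lambda$, and
\[
D(d)=\{a:\ \|a\|^2-\langle a,v\rangle+\Lambda\le0\}.
\]
For $a_0,a\in D(d)$, we deduce
\begin{equation}\label{slope}
2\langle a_0,a\rangle\ \ge\ \langle a_0,v\rangle-\|a_0\|\|h\|\ \ge\ \|a_0\|^2+\Lambda-\|a_0\|\sqrt{\kappa\Lambda}\ \ge\ 2c^*\|a_0\|^2 .
\end{equation}

(a) Take $d=d^j$, $a_0=-G(z^j)$ and $t>0$. By \eqref{ball}, $a_0\in D(d)$ and $G(z^j+td)=-a_0+ta$ for some $a\in D(d)$. Since $\kappa<4$, we have $\omega<1/\sqrt2$, and \eqref{size} gives $\|a\|\le6\|a_0\|$. By \eqref{slope},
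\[
\|G(z^j+td)\|^2\le(1-2c^*t+36t^2)\|a_0\|^2 .
\]
For $t\le(c^*-c)/18$, the factor on the right is at most $1-2ct\le(1-ct)^2$, so \eqref{arm} holds. Therefore $t_j\ge\beta(c^*-c)/18$, and (a) follows.

(b) We construct a model residual along a line, run the method on the model, and then realize the run with a polytope.

\smallskip\noindent\textit{Step 1: the model.}
Choose $d\neq0$ with $\|h\|^2=\kappa\Lambda$, and a plane $\Pi$ containing $d$ and $h$. Let $\Gamma$ be the boundary circle of the disc $D(d)\cap\Pi$. The norms of the points of $\Gamma$ fill the interval with endpoints $\frac12(\|v\|\pm\|h\|)$. Since $\kappa>4/3$, we have $\|v\|<2\|h\|$, so this interval contains the number
\[
\frac{2\Lambda}{\|h\|}=\frac{(\|v\|-\|h\|)(\|v\|+\|h\|)}{2\|h\|}.
\]
For $a_0\in\Gamma$ of this norm, the last two inequalities in \eqref{slope} are equalities, and the first is attained in the disc. So the minimum of $\langle a_0,\cdot\rangle$ over the disc is $c^*\|a_0\|^2<c\|a_0\|^2$. Moving $a_0$ slightly along $\Gamma$ if necessary, we keep the minimum below $c\|a_0\|^2$ and obtain $\|a_0\|^2\ne\Lambda$. Rescaling $d$ and $a_0$ together, we may assume $\|a_0\|=1$.

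On the disc, $\langle a_0,\cdot\rangle$ takes values below and above $c$, so it equals $c$ at an interior point. By \eqref{refl}, this point has the form $d+B_0h$, where $B_0=\frac12I+\rho(V-\frac12I)$ on $\Pi$, with $0\le\rho<1$ and $V$ a line projector. Thus $B_0$ is symmetric with spectrum in $(0,1)$.

Choose $b\in\Pi$ with $\langle b,h\rangle=-1$ and $\langle b,a_0\rangle\ne0$. Choose $\eta$ with $\eta\langle b,a_0\rangle>0$, and with $|\eta|$ so small that $B_0+\eta bb^\top$ has spectrum in $(0,1)$. For a symmetric operator $B$ on $\Pi$, put
\[
a_-=d+Bh,\qquad a_+=a_--\eta b,\qquad c_\pm=\langle a_0,a_\pm\rangle .
\]
The difference $c_--c_+>0$ does not depend on $B$, and $c_-$ is a nonconstant affine function of $B$ that equals $c$ at $B_0$. We can therefore fix $B$ near $B_0$ such that $B$ and $B+\eta bb^\top$ have spectra in $(0,1)$ and
\begin{equation}\label{cc}
c_->c,\qquad c-c_+>\sqrt\beta\,(c_--c_+).
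\end{equation}
The function
\[
\psi(u)=\langle a_0,u\rangle+\tfrac12\langle Bu,u\rangle+\tfrac\eta2\max\{\langle b,u\rangle,0\}^2
\]
is strictly convex on $\Pi$, and its gradient is a contraction. We use $\nabla\psi$ as a model of $P_C(q+\cdot)$. The model residual at the point $sd$ is
\[
g(s)=sd-\nabla\psi(-sh)=\begin{cases}-a_0+sa_-,&s\le0,\\ -a_0+sa_+,&s\ge0.\end{cases}
\]
For $\lambda>0$, the condition $-g(s)/\lambda\in\Gamma$ reads $\Lambda\lambda^2+\langle g(s),v\rangle\lambda+\|g(s)\|^2=0$. At $s=0$, the roots are $1$ and $1/\Lambda\ne1$. So near $s=0$ there is a continuous root $\lambda(s)$ with $\lambda(0)=1$. By \eqref{refl}, there is a line projector $V(s)$ of $\Pi$ with
\begin{equation}\label{dir}
\big(I+V(s)A\big)\lambda(s)d=-g(s).
\end{equation}
With this Jacobian, a Newton step of length $t$ leads from $sd$ to $s'd$, where $s'=s+t\lambda(s)$.

\smallskip\noindent\textit{Step 2: accepted and rejected steps.}
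We claim that there is $\bar s>0$ such that $\frac12\le\lambda\le2$ on $[-\bar s,0]$ and, for $s\in[-\bar s,0)$ and $t\in(0,1]$,
\begin{align}
s'\le0\ &\Longrightarrow\ \|g(s')\|<(1-ct)\|g(s)\|,\label{acc}\\
t\lambda(s)\ge|s|/\sqrt\beta\ &\Longrightarrow\ \|g(s')\|>(1-ct)\|g(s)\|.\label{rej}
\end{align}
Below, $o(1)$ refers to $s\uparrow0$ and is uniform in $t$. The derivative of $\|g\|$ tends to $-c_-$ as its argument increases to $0$. If $s'\le0$, it follows that
\[
\|g(s')\|-(1-ct)\|g(s)\|=t\,\big(c-c_-+o(1)\big),
\]
and \eqref{cc} gives \eqref{acc}. In the case of \eqref{rej} we have $s'>0$, so $\|g(s')\|\ge\langle-a_0,g(s')\rangle=1-c_+s'$. Also, $\|g(s)\|=1+(c_-+o(1))|s|\ge1$. Hence
\begin{align*}
\|g(s')\|-(1-ct)\|g(s)\|&\ge t\lambda(s)\Big(\frac{c}{\lambda(s)}-c_+\Big)-\big(c_--c_++o(1)\big)|s|\\
&\ge|s|\Big(\frac{c-c_+}{\sqrt\beta}-(c_--c_+)+o(1)\Big),
\end{align*}
which is positive for small $|s|$ by \eqref{cc}.

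\smallskip\noindent\textit{Step 3: a slow run.}
Let $\delta$ be a power of $\beta$ with $\delta\le\min\{1/2,\bar s/4\}$ and $1+8\delta\le1/\sqrt\beta$. Put $t_j=\delta^{j+1}$ and $s_N=0$. We define $s_j\in[-4t_j,0)$ backwards, for $j=N-1,\dots,0$. Suppose that $s_{j+1}\in[-4\delta t_j,0]$ is given. The function $s+t_j\lambda(s)$ is positive at $s=0$, and at $s=-4t_j$ it is at most $-2t_j\le s_{j+1}$. So there is $s_j\in[-4t_j,0)$ with
\[
s_j+t_j\lambda(s_j)=s_{j+1}.
\]
By \eqref{acc}, the step length $t_j$ is accepted at $s_j$. Moreover,
\[
|s_j|\le t_j\lambda(s_j)+4\delta t_j\le(1+8\delta)\,t_j\lambda(s_j)\le t_j\lambda(s_j)/\sqrt\beta .
\]
By \eqref{rej}, every $t\in[t_j/\beta,1]$ is rejected. Thus backtracking on the model produces the points $s_0d,\dots,s_Nd$, and all its tests are decided by strict inequalities. For small $\delta$, we have $\|g(s_N)\|=1>(1-\epsilon)\|g(s_0)\|$.

\smallskip\noindent\textit{Step 4: the polytope.}
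The run evaluates $g$ on a finite set $S$ of values of $s$. By \eqref{psi}, Proposition \ref{poly} applies to the points $-sh$, $s\in S$, with the values $\nabla\psi(-sh)$. We assign the projector $V(s_j)$ to $s_j$, and arbitrary line projectors to the other elements of $S$. For $C=C_T$ and $q=q_T$, the residual $G$ is affine on a fixed neighborhood of each point $sd$, $s\in S$. As $T\to\infty$, its value at $sd$ tends to $g(s)$, and its Jacobian at $s_jd$ tends to $I+V(s_j)A$.

Now let $T\to\infty$ and $z^0\to s_0d$. By \eqref{dir} and induction on $j$, the directions and trial points of Algorithm \ref{SNM} converge to those of the model, and each of the finitely many strict tests eventually has the same outcome. This proves (b) for large $T$ and all $z^0$ near $s_0d$.
\end{proof}

We now return to the proximal parameter. For a monotone matrix $M\ne0$ and $\theta>0$, define
\[
r_\theta(M)=\max_{\|y\|=1}\ \frac12\Big(\sqrt{\langle y,My\rangle^2+4\theta^{-1}\|My\|^2}-\langle y,My\rangle\Big).
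\]

\begin{corollary}\label{corr}
Let $M\ne0$ be monotone, $n\ge3$ and $A=M/r$. Put $\theta=1/2$ for full steps and $\theta=4(1-2c)$ for backtracking. Then part (a) of Theorem \ref{thfull}, respectively Theorem \ref{thback}, applies if $r>r_\theta(M)$, and part (b) applies if $0<r<r_\theta(M)$. Moreover,
\[
\tfrac12\big(\sqrt{1+4/\theta}-1\big)\|M\|\ \le\ r_\theta(M)\ \le\ \|M\|/\sqrt\theta,
\]
with equality on the left for symmetric $M$ and on the right for skew-symmetric $M$. In particular, $\|M\|\le r_{1/2}(M)\le\sqrt2\,\|M\|$.
\end{corollary}

\begin{proof}
For a unit vector $y$, the quotient defining $\kappa(M/r)$ is $\|My\|^2/(r^2+r\langle y,My\rangle)$. It is below or above $\theta$ according as $r$ is above or below the expression maximized in $r_\theta(M)$. This proves the first claim.

That expression is nondecreasing in $\|My\|$ and nonincreasing in $\langle y,My\rangle\in[0,\|M\|]$. This gives the upper bound. Choosing $y$ with $\|My\|=\|M\|$ gives the lower bound, and also equality on the right for skew-symmetric $M$. Finally, $r>r_\theta(M)$ holds exactly when
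\begin{equation}\label{lmi}
r^2I+\tfrac r2(M+M^\top)-\theta^{-1}M^\top M\quad\text{is positive definite}.
\end{equation}
Diagonalizing this matrix settles the symmetric case.
\end{proof}

Condition \eqref{lmi} can be checked by one Cholesky factorization for each scenario. For backtracking, the critical value always exceeds $\frac12(\sqrt2-1)\|M\|$, and for skew-symmetric $M$ it exceeds $\frac12\|M\|$.

One may also try to change the equation. For any $\gamma>0$, the subproblem is equivalent to
\[
z=P_C(\gamma q-A_\gamma z),\qquad A_\gamma=\gamma(I+M/r)-I,
\]
and $\gamma=1$ is the choice made in \cite{BLP}.

\begin{corollary}
Let $M$ be monotone and put $\ell=\|M\|/r$. If $r>\frac43\|M\|$ and $\gamma=(1+\ell^2)^{-1/2}$, then Theorem \ref{thfull}(a) applies to $A_\gamma$. Conversely, let $M$ be skew-symmetric, $n\ge3$, and $\gamma>0$ arbitrary. Then Theorem \ref{thfull}(b) applies to $A_\gamma$ if $r<\frac43\|M\|$, and Theorem \ref{thback}(b) applies if $r\le\|M\|/\sqrt8$.
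\end{corollary}

\begin{proof}
For a unit vector $y$ and $a=\langle y,My\rangle/r\ge0$, the quotient defining $\kappa(A_\gamma)$ equals
\[
\frac{(1-\gamma)^2-2\gamma(1-\gamma)a+\gamma^2\|My\|^2/r^2}{\gamma(1+a)} .
\]
Hence $\kappa(A_\gamma)\le\gamma^{-1}+\gamma(1+\ell^2)-2$ for $\gamma\le1$. If $M$ is skew-symmetric, equality holds for every $\gamma>0$. The right-hand side is minimized at $\gamma=(1+\ell^2)^{-1/2}$, with value $2(\sqrt{1+\ell^2}-1)$. This value increases with $\ell$, equals $1/2$ at $\ell=3/4$, and equals $4$ at $\ell=\sqrt8$.
\end{proof}

\subsection{Nonlinear mappings}

The condition $r>\mu$ for the FPA is the same for affine and nonlinear mappings. For the SNM the two cases differ. For $\alpha\in[0,\pi/2]$, let $R(\alpha)$ be the positive root of
\begin{equation}\label{R}
R^2=R\sin2\alpha+1+2\sin\alpha,
\end{equation}
and let $R_*=\max_\alpha R(\alpha)$. The derivative $R'$ has the sign of $R\cos2\alpha+\cos\alpha$, so the maximum is attained in $(\pi/4,\pi/2)$. Setting this expression to zero and substituting in \eqref{R} gives
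\[
R_*=\frac{\sqrt{1-s^2}}{2s^2-1}=2.162\ldots,
\]
where $s=0.7993\ldots$ is the positive root of $4s^3+4s^2-2s-3=0$.

\begin{theorem}\label{thnl}
Let $\mu>0$, and consider Algorithm \ref{SNM} with full steps and $A=F/r$.
\begin{enumerate}
\item[(a)] If $r>R_*\mu$, there is $\bar\lambda<1$, depending only on $\mu/r$, such that $\|z^{j+1}-z^*\|\le\bar\lambda\|z^j-z^*\|$ for every continuously differentiable, monotone, $\mu$-Lipschitz mapping $F$ and all $C$, $q$ and $z^0$.
\item[(b)] If $0<r<R_*\mu$ and $n\ge3$, there are a $C^\infty$, strongly monotone, $\mu$-Lipschitz mapping $F$, a vector $q$ and a polytope $C$ for which the method has a stable cycle.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\ell=\mu/r$.

(a) Let $e=z^j-z^*\neq0$, $e^+=z^{j+1}-z^*$ and $h=A'(z^j)(e-e^+)$. By \eqref{full}, $e^+=\Phi(z^j)-z^*+Vh$, and $\Phi$ is $\ell$-Lipschitz. Divide the three vectors by $\|e\|$. Using \eqref{V} and the hypotheses on $F$, we obtain
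\begin{equation}\label{three}
\begin{gathered}
\|e\|=1,\qquad \langle h,e-e^+\rangle\ge0,\qquad \|h\|\le\ell\|e-e^+\|,\\
\|e^+-\tfrac12h\|\le\tfrac12\|h\|+\ell .
\end{gathered}
\end{equation}
We show that \eqref{three} implies $\|e^+\|<1$. Suppose that $\lambda=\|e^+\|\ge1$, and let $2\alpha\in[0,\pi]$ be the angle between $e$ and $e^+$. Squaring the last inequality gives
\[
\lambda^2\le\langle e^+,h\rangle+\ell\|h\|+\ell^2 .
\]
If $e^+=e$, then $h=0$ and $1\le\ell^2$, which is false. Otherwise, write $e^+=t(e-e^+)+e_\perp$ with $e_\perp\perp e-e^+$. Here $t\le0$, because $\langle e^+,e-e^+\rangle\le\lambda-\lambda^2\le0$. Therefore
\[
\langle e^+,h\rangle\le\|e_\perp\|\|h\|\le\ell\|e_\perp\|\|e-e^+\|=\ell\lambda\sin2\alpha .
\]
The last equality computes in two ways the area of the parallelogram spanned by $e$ and $e^+$. Also, $\|e-e^+\|\le\|e-e^+/\lambda\|+\lambda-1=2\sin\alpha+\lambda-1$. Altogether,
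\[
\lambda^2\le\ell\lambda\sin2\alpha+\ell^2(\lambda+2\sin\alpha)\le\lambda\big(\ell\sin2\alpha+\ell^2(1+2\sin\alpha)\big)<\lambda,
\]
where the strict inequality follows from $1/\ell>R(\alpha)$. This contradicts $\lambda\ge1$.

The triples $(e,e^+,h)$ in $\R^3$ that satisfy \eqref{three} thus form a compact set, on which $\|e^+\|$ has a maximum $\bar\lambda<1$. The span of any three vectors embeds isometrically in $\R^3$, so this bound holds in every dimension.

(b) Choose a rational multiple $\alpha$ of $\pi$ in $(\pi/4,\pi/2)$ such that $\ell_0=1/R(\alpha)<\ell$, and put $s=\sin\alpha$. Identify a plane $\Pi\subset\R^n$ with $\mathbb C$. By \eqref{R},
\[
|e^{i\alpha}-s\ell_0|^2=1-\ell_0\sin2\alpha+s^2\ell_0^2=\ell_0^2(1+s)^2 .
\]
So $e^{i\alpha}=s\ell_0+\ell_0(1+s)\eta$ for some $\eta\in\mathbb C$ with $|\eta|=1$. Let $m\geq3$ be the order of $e^{2i\alpha}$, and set $z_j=e^{(2j-1)i\alpha}$. Then $i\ell_0(z_0-z_1)=2s\ell_0$. By \eqref{refl}, there is a line projector $V_0$ with $V_0(2s\ell_0)=s\ell_0(1+\eta)$. For $\epsilon\ge0$, define the complex numbers
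\[
J=\epsilon+i\ell_0,\qquad p_0=z_1-V_0\big(J(z_0-z_1)\big),\qquad K=-(1+\epsilon)\,p_0/z_0 .
\]
At $\epsilon=0$ we have $p_0=\ell_0\eta$, and so
\[
|K|=\ell_0,\qquad \operatorname{Re}K=\frac{s\ell_0\cos\alpha-\cos2\alpha}{1+s}>0 .
\]
Fix $\epsilon>0$ so small that $J$ and $K$ both have positive real part and modulus less than $\ell$. Regard them as matrices, acting by complex multiplication on $\Pi$ and as $\frac\ell2I$ on $\Pi^\perp$. They belong to the open convex set $\mathcal U$ of matrices with norm less than $\ell$ and positive definite symmetric part.

Next we construct a mapping $A$ with value $Kz_j$ and Jacobian $J$ at each $z_j$. Choose $\rho>0$ such that the balls of radius $\rho$ about the $z_j$ are disjoint. Take a smooth function $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\delta>0$, let $\chi(t)=\chi_0(\delta\log(t/\rho))$, with $\chi(0)=1$, and define
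\[
A(z)=Kz+\sum_{j=0}^{m-1}\chi(\|z-z_j\|)\,(J-K)(z-z_j).
\]
This mapping is smooth, and it equals $Kz_j+J(z-z_j)$ near $z_j$. Since $|t\chi'(t)|\le\delta\|\chi_0'\|_\infty$, every Jacobian $A'(z)$ lies within $\delta\|\chi_0'\|_\infty\|J-K\|$ of the segment $[K,J]$. For small $\delta$, all these Jacobians lie in a compact subset of $\mathcal U$. Then $F=rA$ is strongly monotone and $\mu$-Lipschitz.

Put $p_j=e^{2ij\alpha}p_0$, and let $V_j$ be the projector onto the range of $V_0$ rotated by the angle $2j\alpha$. Equation \eqref{ideal} holds for $j=0$ by the definition of $p_0$, and for the other $j$ by rotation. The points $u_j=-A(z_j)=(1+\epsilon)p_j$ are distinct, and \eqref{psi} holds with $\psi(u)=\|u\|^2/(2+2\epsilon)$. Corollary \ref{cyc} completes the proof.
\end{proof}

\section{Implementation issues and examples}

The IPHA only needs its inner solver to pass the test \eqref{test}, so it remains to relate the critical values to this test. Above them, the inner work is bounded along the whole run.

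\begin{proposition}
Let $\sigma\in(0,1)$. Suppose that each $F(\cdot,\xi)$ is monotone, and that part (a) of Theorem \ref{thfull}, \ref{thback} or \ref{thnl} applies in each scenario. If the SNM starts at $x_k(\xi)$, then the pairs \eqref{pair} satisfy \eqref{test} after $O(1+\log(1/\sigma))$ Newton iterations. The constant does not depend on $k$, $x_k$, $w_k$ or the sets $C(\xi)$.
\end{proposition}

\begin{proof}
Fix a scenario, and let $\ell$ be the Lipschitz modulus of $A$. In each of the three cases, the errors $e_j=z^j-z^*$ satisfy $\|e_j\|\le L\lambda^j\|e_0\|$, with $L$ and $\lambda<1$ independent of $C$, $q$ and $z^0$. For backtracking, this follows from \eqref{ball} and \eqref{size}. The pair obtained from $z^j$ satisfies
\[
\|\hat w(\xi)-\hat x(\xi)\|\le\ell(1+\ell)\|e_j\|,\qquad \|\hat w(\xi)-x_k(\xi)\|\ge\|e_0\|-\ell\|e_j\| .
\]
Once $\ell(2+\ell)L\lambda^j\le\sigma$, we have $\|\hat w(\xi)-\hat x(\xi)\|\le\sigma\|\hat w(\xi)-x_k(\xi)\|$. Squaring and taking expectations gives \eqref{test}.
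\end{proof}

Below the critical values for full steps, the test may never be passed.

\begin{proposition}\label{stall}
Let $n\ge3$. Suppose that $M\ne0$ is monotone and $0<r<r_{1/2}(M)$, or that $0<r<R_*\mu$. In each of the situations below, there is a solvable monotone SVI, affine with matrix $M$ or smooth and $\mu$-Lipschitz respectively, and a starting pair that does not solve it, for which the IPHA with full Newton steps and the pairs \eqref{pair} never completes its first iteration:
\begin{enumerate}
\item[(i)] the SNM starts at the origin, and $\sigma\in[0,1)$ is any tolerance given in advance;
\item[(ii)] the SNM starts at $x_0(\xi)$, and $\sigma$ is sufficiently small.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $A$, $C$, $q$ and a stable cycle from Theorem \ref{thfull}(b) or \ref{thnl}(b). After a translation, the cycle contains the origin. For $\bar x\in\R^n$, consider the one-stage SVI and the starting pair
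\[
C(\xi)=C,\qquad F(z,\xi)=r\big(A(z)+\bar x-q\big),\qquad x_0\equiv\bar x,\qquad w_0=0 .
\]
The SVI is solvable because $C$ is compact. Its first subproblem is $z=P_C(q-A(z))$ in every scenario, and $(x_0,w_0)$ is a solution only if $\bar x=z^*$.

Let $(\hat x,\hat w)$ be the pair \eqref{pair} at a point $z$ of the cycle. It does not depend on $\bar x$. We claim that $\hat x\ne\hat w$. Otherwise $A(z)=A(\hat w)$, so $\Phi(\hat w)=\Phi(z)=\hat w$ and $\hat w=z^*$. In the affine case, \eqref{full} then gives $z^+=z^*$. In the nonlinear example, $A$ is injective, so $z=z^*$. Both conclusions are impossible on a cycle.

Since $q-\hat x\in(A+N_C)(\hat w)$ and $q-z^*\in(A+N_C)(z^*)$, monotonicity gives $\langle\hat x-z^*,\hat w-z^*\rangle\le0$. Hence
\[
\|\hat w-\hat x\|^2\ge\|\hat x-z^*\|^2+\|\hat w-z^*\|^2>0 .
\]
For (i), take $\bar x\ne z^*$ close enough to $z^*$. For (ii), take $\bar x=0$ and $\sigma$ small enough. In both cases,
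\[
\|\hat w-\hat x\|^2>\sigma^2\big(\|\hat x-\bar x\|^2+\|\hat w-\bar x\|^2\big)
\]
at each of the finitely many points of the cycle. So \eqref{test} fails, whatever number of Newton steps is taken in each scenario.
\end{proof}

The restriction on $\sigma$ in (ii) cannot be dropped when $r>\mu$. The pair \eqref{pair} obtained from $z=x_k(\xi)$ passes the test for $\sigma\ge\mu/r$, before any Newton step is taken. For $r<\mu$, Section \ref{game} gives an example with this starting point that fails for every tolerance.

\subsection{A cycle on a tetrahedron}

The polytopes in Theorem \ref{thfull}(b) need not have extreme data. Let $M(z_1,z_2,z_3)=(-z_2,z_1,0)$, $r=5/4$ and $q=(0,0,7)$. Let $C$ be the convex hull of
\[
v_1=(2,2,-1),\quad v_2=(-1,4,-2),\quad v_3=(-2,-2,-1),\quad v_4=(1,-4,-2).
\]
The FPA contracts with factor $4/5$. At $z=(-5,0,0)$ we have $u=q-Az=(0,4,7)$. Put $p=\frac67v_1+\frac17v_2=\frac17(11,16,-8)$. The inner products of $7(u-p)=(-11,12,57)$ with $v_1,\dots,v_4$ are $-55$, $-55$, $-59$ and $-173$. Hence $P_C(u)=p$, and near $u$ the mapping $P_C$ is the projection onto the line through $v_1$ and $v_2$, whose direction is $(3,-2,1)$. Since
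\[
p+VA(-10,0,0)=\tfrac17(11,16,-8)+\tfrac87(3,-2,1)=(5,0,0),
\]
equation \eqref{full} gives $z^+=(5,0,0)$. The data are invariant under a half turn about the third axis, so the SNM alternates between $(-5,0,0)$ and $(5,0,0)$.

\subsection{The energy production game}\label{game}

In the two-stage game of \cite[Section 4.1]{BLP}, two companies sell energy at a price that decreases linearly with the total production of each stage. Give each company $m$ plants. Each plant chooses its two outputs in the triangle $\{x^1,x^2\ge0,\ x^1+x^2\le2\}$, and $C\subset\R^{4m}$ is the product of these triangles. In both stages and all scenarios, let the price be $\alpha(a-\text{total production})$ and let every unit cost be $c_0>0$. Then
\[
F(z,\xi)=Mz-g\mathbf 1,\qquad M=\alpha\,I_2\otimes\begin{pmatrix}2&1\\1&2\end{pmatrix}\otimes\mathbf 1_m\mathbf 1_m^\top,\qquad g=\alpha a-c_0,
\]
where $\mathbf 1$ denotes a vector of ones. We have $\mu=\|M\|=3m\alpha$ and $M\mathbf 1=\mu\mathbf 1$. Since $M$ is symmetric, $r_{1/2}(M)=\mu$.

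Given any $r\in(0,\mu)$, choose $a$ so that $r<g<\mu$. Start the IPHA at $x_0=w_0=0$, and the SNM at $z^0=x_0(\xi)=0$.

At $z=0$, the point to be projected is $(g/r)\mathbf 1$. In each triangle, it projects onto the midpoint of the hypotenuse. Thus $\Phi(0)=\mathbf 1$ and $V\mathbf 1=0$, and \eqref{full} gives $z^+=\mathbf 1$. At $z=\mathbf 1$, the point to be projected is $r^{-1}(g-\mu)\mathbf 1$, which has negative entries. Thus $\Phi(\mathbf 1)=0$ and $V=0$, so $z^+=0$. The points $0$ and $\mathbf 1$ form a stable cycle.

Now consider any pair satisfying \eqref{incl} with $\hat w(\xi)\in\{0,\mathbf 1\}$. Omitting $\xi$, we have $-r\hat x=F(\hat w)+v$ for some $v\in N_C(\hat w)$. If $\hat w=0$, then $v\le0$, so $\hat x\ne0$. If $\hat w=\mathbf 1$, then $\langle v,\mathbf 1\rangle\ge0$ and $\langle F(\mathbf 1),\mathbf 1\rangle>0$, so $\langle\hat x,\hat w\rangle<0$. In both cases,
\[
\|\hat w-\hat x\|^2\ge\|\hat x\|^2+\|\hat w\|^2>0 .
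\]
Hence \eqref{test} fails for every $\sigma<1$.

The Newton experiments in \cite{BLP} use $r\le50$ with $\|M_\xi\|$ of order $10^3$, far below the critical value. Cycling is therefore a possible source of the instability reported there, although we cannot confirm this without the details of that implementation.

\section{Conclusions and future work}

For $n\ge3$, and in the worst case over constraint sets and starting points, full Newton steps do not relax the bound $r>\mu$ of the fixed-point solver in \cite{BLP}. The critical value lies in $[\mu,\sqrt2\,\mu]$ for each nonconstant affine monotone mapping, and it equals $2.162\ldots\mu$ for the class of continuously differentiable monotone mappings. In the affine case, backtracking on the residual norm and rescaling can lower the critical value, but they do not eliminate it.

We have made no claim at the critical values themselves. Since the lower bounds choose the polytope, a fixed set such as the orthant may allow a smaller $r$, and so may a globalization based on another merit function. We leave open the critical values in dimension two, for gradients of nonquadratic convex functions, and for backtracking with nonlinear mappings.

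\end{document}
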